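# How Much Additivity Survives Ranking? Universal Bounds in Application to Variable Screening for Semiparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank based screening replaces a response $y$ by $F(y)$, where $F$ is its distribution function. If $y$ is a sum of independent components, this transformation creates interactions, which marginal screening cannot see. We show that their size is universally bounded, without moment or smoothness conditions. For two components, the main effects carry at least $6/7$ of the variance of $F(y)$. For any number of unimodal components they carry at least $3/4$. Both constants are sharp. For any number of arbitrary components we prove $5/7$. We also bound the total effect of a component by a constant times the $3/4$ power of its main effect, and this exponent is sharp. Finally we apply these results to monotone additive models with $S$ relevant variables. A cut-point rank screen asymptotically loses nothing once the sample size exceeds $S$ by logarithmic factors, whereas thresholding Spearman's correlations can fail with $S^2$ observations.

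*Keywords*: Rank Transform, Hoeffding Decomposition, Spearman's Correlation, Sure Screening, Semiparametrics

*JEL classification*: C14, C32, C55

## 1 Introduction

### 1.1 The Rank Transform of an Additive Model

Economic and financial data are often heavy tailed and nonlinearly related, so they are commonly analyzed through ranks. An example is the screen–cluster–estimate (SCE) approach of Song (2011). It aims at the model

$$y=\sum_{s=1}^S g_s(\beta_s^\top x_{\mathcal A_s})+\varepsilon, \tag{1}$$

with unknown links $g_s$ and unknown groups $\mathcal A_s$, and it begins by thresholding Spearman's correlations with $y$. We take the groups $x_{\mathcal A_s}$ and the noise $\varepsilon$ to be mutually independent.

The model is additive on the scale of $y$, but the screen works on the scale of $F(y)$. Song leaves the theory of the screening step open and names the distribution functions as the obstacle. This suggests a question: *how much of an additive signal can ranking move into interactions?*

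For a general increasing transformation, the answer is almost all of it. If $y$ is the sum of two independent standard normal variables, the main effects carry only the fraction $2/(e^{\lambda^2}+1)$ of the variance of $e^{\lambda y}$. We show that this cannot happen for $F(y)$, whatever the number and the laws of the components.

That ranking creates interactions is well known. It is the standard objection to the rank transform method of Conover and Iman (1981) in factorial designs; see Akritas (1990) and Thompson (1991). Saltelli and Sobol' (1995) study how ranking changes sensitivity indices. To our knowledge, no universal bound was available, even for two components.

The closest inequality is that of Gotsman and Linial (1994): a Boolean linear threshold function has at least half of its Fourier weight on degrees at most one. See Fang and Wang (2026) for a recent improvement. Those results concern sums of random signs and rest on Khintchine's inequality, which fails for arbitrary summands.

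### 1.2 Relation with Variable Screening

Sure screening theorems usually assume that each relevant variable has a sufficiently large marginal signal, as in Fan and Lv (2008), Fan et al. (2011) and Klusowski and Tian (2020). For rank correlations, Li et al. (2012) derive such a condition from a lower bound on Pearson's correlations, together with symmetry and modality or copula conditions. Our inequalities control what a marginal rank screen loses without any assumption on signal strength or moments.

The contribution has two parts. *First*, we bound the interactions created by ranking. The main tool is a comparison between a sum and a maximum. *Second*, we use these bounds to justify the SCE screen at the population level, and to show that a different rank statistic can need far fewer observations.

Section 2 introduces the notation and Section 3 states the inequalities. Section 4 treats screening, and Section 5 gives two applications. Section 6 discusses what remains open. The proofs are in the appendix.

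## 2 Main and Total Effects on the Rank Scale

Let $y=Z_1+\dots+Z_n$ with independent real summands. In model (1), $n=S+1$, $Z_s=g_s(\beta_s^\top x_{\mathcal A_s})$ for $s\le S$, and $Z_n=\varepsilon$. We assume throughout that the distribution function $F$ of $y$ is continuous. Then $V=2F(y)-1$ has mean $0$ and variance $1/3$.

For $B\subseteq\{1,\dots,n\}$, put $Z_B=\sum_{s\in B}Z_s$ and

$$\eta(B)=3\,\mathsf E\{\mathsf E(V\mid Z_B)^2\},\qquad \eta_s=\eta(\{s\}),\qquad \iota(B)=1-\eta(B^c).$$

Conditioning on all the $Z_s$, $s\in B$, or on the underlying groups of variables, gives the same value. We call $\eta(B)$ the *main effect* of $B$ and $\iota(B)$ its *total effect*. Neither changes if $y$ is observed through a strictly increasing transformation.

Let $V=\sum_{A\ne\varnothing}V_A$ be the orthogonal decomposition of Hoeffding (1948), where $V_A$ depends on $(Z_s)_{s\in A}$. With $\omega_A=3\mathsf EV_A^2$,

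$$\sum_A\omega_A=1,\qquad \eta(B)=\sum_{A\subseteq B}\omega_A,\qquad \iota(B)=\sum_{A\cap B\neq\varnothing}\omega_A. \tag{2}$$

Thus $1-\sum_s\eta_s$ is the share of interactions.

Primes and superscripts denote independent copies. A law is *unimodal* if its distribution function is convex to the left of some point and concave to the right of it. We use two classical facts from Dharmadhikari and Joag-Dev (1988, Chapter 1). If $Z$ is unimodal, so is $Z-Z'$. A sum of independent symmetric unimodal variables is unimodal.

## 3 Properties of the Rank Transform

### 3.1 The Share of the Main Effects

**LEMMA 3.1 (A sum dominates a maximum).** *Suppose that $Z_B$ and $Z_{B^c}$ have continuous laws. Let $H$ and $G$ be the distribution functions of $|Z_B-Z_B'|$ and $|Z_{B^c}-Z_{B^c}'|$. Then*

$$\eta(B)\ge\int_0^\infty(1-H^{3/2})\,d(G^2)=\int_0^\infty G^2\,d(H^{3/2}).$$

The right side is the main effect of $M_1$ on the rank of $\max(M_1,M_2)$, where $M_1,M_2$ are independent with distribution functions $\sqrt H,\sqrt G$. This suggests that the worst sums are those decided by their largest term.

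**THEOREM 3.1 (Two components).** *If $n=2$, then $\eta_1+\eta_2\ge 6/7$. The constant is best possible.*

**THEOREM 3.2 (Does the loss grow with the number of components?).**

1. *For all $n$ and all laws, $\sum_s\eta_s\ge5/7$.*
2. *If every $Z_s-Z_s'$ is unimodal, in particular if every $Z_s$ is, then $\sum_s\eta_s\ge3/4$.*
3. *If $Z_s=e^{\lambda x_s}$ with independent standard normal $x_s$, then $\sum_s\eta_s\to3n/(4n-1)$ as $\lambda\to\infty$. Hence $3/4$ is the best constant in part 2.*

For comparison, identically distributed normal summands give $(6n/\pi)\arcsin\{1/(2n)\}$, which tends to $3/\pi$.

### 3.2 Weak Signals and Individual Components

Theorem 3.2 counts the noise as a component, so it says little when the noise dominates. The next result holds at every signal-to-noise ratio.

**THEOREM 3.3 (Half of any signal is marginally visible).** *For all laws and all $B$,*

$$\tfrac12\,\eta(B)\le\sum_{s\in B}\eta_s\le\eta(B).$$

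A particular component might still act almost entirely through interactions. The following theorem limits this possibility.

**THEOREM 3.4 (Can an important component hide?).** *For all laws and all $B$,*

$$\eta(B)\le\iota(B)\le\sqrt6\,\eta(B)^{3/4}.$$

*The exponent $3/4$ cannot be increased, whatever the constant.*

## 4 The Screening Procedure

### 4.1 Spearman's Correlation

Write $\xi_s=\beta_s^\top x_{\mathcal A_s}$, and let $\rho$ denote the population Spearman correlation.

**THEOREM 4.1 (What the SCE screen sees).** *In model (1), suppose that $\xi_s$ has a continuous law and $g_s$ is nondecreasing. Then*

$$\eta_s\le\rho(\xi_s,y)\le\sqrt{\eta_s}.$$

*If moreover $x_{\mathcal A_s}$ is Gaussian, $j\in\mathcal A_s$, and $r_j$ is the Pearson correlation of $x_j$ with $\xi_s$, then*

$$\operatorname{sign}(r_j)\,\rho(x_j,y)\ge|r_j|\,\eta_s/\sqrt2.$$

Together with Theorem 3.4, this bounds the screening signal from below in terms of the total effect, uniformly over the other links and the noise. However, $\rho$ can be of order $\eta_s$ rather than $\sqrt{\eta_s}$. This occurs when a variable acts only in its tail, and it motivates a different statistic.

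### 4.2 Cut-Point Screening

We observe $X_t=(x_{t1},\dots,x_{t,J-1},y_t)$ for $1\le t\le T$, with $T\ge2$. Each $X_t$ has the law of $(x_1,\dots,x_{J-1},y)$, and all marginals are continuous.

Following Song (2011), we measure time dependence by the fractional cover number $\mathcal X^*$ of Janson (2004). It is the least total weight on sets of mutually independent observations such that each $t$ is covered with weight at least one. It equals $1$ for independent data and is at most $m+1$ for $m$-dependent data.

Fix $\alpha\in(0,1)$ and put $\delta^2=\mathcal X^*\log(JT/\alpha)/T$.

1. Compute the centered ranks $\hat V_t=T^{-1}\sum_{t'}\operatorname{sign}(y_t-y_{t'})$.
2. With $\hat F_j$ the empirical distribution function of $x_j$ and $0/0=0$, compute
$$\hat\gamma_j=\sup_c\frac{\big|T^{-1}\sum_t\hat V_t\mathbf 1(x_{tj}\le c)\big|}{\min\{\hat F_j(c),1-\hat F_j(c)\}^{1/2}}.$$
3. Keep $x_j$ if $\hat\gamma_j>C_0\delta$.

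This is a maximally selected rank statistic in the sense of Lausen and Schumacher (1992). It is also a rank version of the decision stump score of Klusowski and Tian (2020).

**THEOREM 4.2 (Screening without signal or moment conditions).** *Suppose that in (1) each group is a single variable $x_s$ and each link is monotone. There are absolute constants $C_0,C_1$ such that, with probability at least $1-\alpha$:*

1. *every $x_j$ that is independent of $y$ is discarded;*
2. *every $x_s$ with $s\le S$ and $\eta_s>C_1\delta^2\log T$ is kept;*
3. *the set $B\subseteq\{1,\dots,S\}$ of discarded relevant variables satisfies*
$$\iota(B)\le\sqrt6\,\big(2C_1S\delta^2\log T\big)^{3/4}.$$

By (2), discarding $B$ lowers the explained variation of the ranks by at most $\iota(B)$. The loss therefore vanishes whenever $\mathcal X^*S\log(JT/\alpha)\log T=o(T)$, uniformly over the links and the noise.

## 5 Application

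*Two-way tables.* Take an additive table $(a_i+b_j)$ with $N$ distinct entries, and replace the entries by their ranks. The total sum of squares is $(N^3-N)/12$. We claim that

$$\text{interaction sum of squares}\le N^3/84.$$

To see this, draw $i,j$ independently and uniformly. Let $Z_1=a_i+\theta U$ and $Z_2=b_j$, where $U$ is uniform on $[0,1]$ and $\theta>0$ is smaller than every gap between entries. Then $F(y)=(\text{rank}-1+U)/N$. The interaction share is therefore $12/N^3$ times the interaction sum of squares, and Theorem 3.1 applies.

*Exponential links.* Let $x_0,\dots,x_{J-1}$ be independent standard normal, and let

$$y=\sum_{s=1}^Se^{\lambda x_s}+e^{\lambda x_0},$$

where $x_0$ is unobserved. The appendix shows that $\rho(x_s,y)\to3/(2S+3)$ as $\lambda\to\infty$. For each $S$, fix $\lambda$ so large that $\rho(x_s,y)\le2/S$. Take independent observations.

**THEOREM 5.1 (Nearly linear against quadratic sample size).** *In this model, cut-point screening selects exactly $x_1,\dots,x_S$ with probability at least $1-\alpha$ if $T\ge CS\log(JT/\alpha)\log T$, for an absolute constant $C$.*

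*In contrast, suppose that $T\to\infty$, $J-S\to\infty$ and $T\le S^2$. Then the fraction of relevant variables whose absolute sample Spearman correlation exceeds that of every irrelevant variable tends to $0$ in probability.*

The first sample size is optimal up to logarithmic factors among rules that see only the ranks of $y$. Given the design and any auxiliary randomness, such a rule has at most $T!$ outputs. It therefore recovers a uniformly random support with probability at most $T!/\binom{J-1}{S}$.

## 6 Concluding Remarks and Discussions

Ranking the response of an additive model leaves most of its variance in the main effects. The large losses of Spearman screening come from ranking the predictors as well and scoring those ranks linearly.

*Best Constants*

For arbitrary laws and unrestricted $n$ we have not found the sharp constant. Theorem 3.2 places it between $5/7\approx0.714$ and $3/4$. We conjecture that the infimum for $n$ components is $3n/(4n-1)$, which Theorem 3.1 confirms for $n=2$. We do not claim that $1/2$ in Theorem 3.3 or $\sqrt6$ in Theorem 3.4 is optimal.

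*Larger Groups*

Section 3 covers arbitrary groups and links, but Theorem 4.2 covers only single variables with monotone links. Some restriction is necessary. In a Gaussian group, a variable with a nonzero coefficient may have $r_j=0$, and it is then independent of $y$.

## 7 Appendix

**Preliminaries.** Fix a nonempty proper subset $B$, and write $Z=Z_B$ and $R=Z_{B^c}$. The function

$$\psi(x)=\mathsf E\operatorname{sign}(x+R-R')$$

is odd and nondecreasing. Since $V=\mathsf E\{\operatorname{sign}(y-y')\mid y\}$, we have $\phi(z):=\mathsf E(V\mid Z=z)=\mathsf E\psi(z-Z')$. Hence

$$\eta(B)=3\,\mathsf E\,\psi(Z^1-Z^2)\psi(Z^1-Z^3). \tag{3}$$

Let $p$ and $q$ be the lower and upper gaps of the sorted triple $Z^1,Z^2,Z^3$. Put

$$u=\psi(p),\qquad v=\psi(q),\qquad w=\psi(p+q),$$

so that $0\le u,v\le w\le1$. The product in (3) is $uw$, $-uv$ or $vw$ according as $Z^1$ is lowest, middle or highest. By exchangeability,

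$$\eta(B)=\mathsf E(uw+vw-uv)=\mathsf E\{w^2-(w-u)(w-v)\}\le\mathsf Ew^2. \tag{4}$$

Let $\kappa=\mathsf E\psi(Z-Z')^2=\mathsf E(u^2+v^2+w^2)/3$. Expanding the square gives

$$2\eta(B)=3\kappa-\mathsf E(u+v-w)^2. \tag{5}$$

These identities do not require continuous summands.

For the inequalities in Theorems 3.1–3.4 we may assume that every summand has a continuous law. Indeed, add independent uniform variables on $[-\theta,\theta]$ to the summands. This moves $y$ by at most $n\theta$, so the new value of $F(y)$ lies between $F(y-2n\theta)$ and $F(y+2n\theta)$. As $\theta\to0$, the new $V$ converges uniformly to the old one, and every $\eta(B)$ converges. Unimodality of $Z_s-Z_s'$ is preserved.

We make this assumption through the proof of Theorem 3.4. Then $\psi=G$ on $[0,\infty)$. Let $L$ be an independent variable with distribution function $G^2$. Then

$$\psi(x)^2=\mathrm P(L<|x|),\qquad \kappa=\mathsf E\{1-H(L)\}. \tag{6}$$

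The first lemma is a form of the "123 theorem" of Alon and Yuster (1995). We include a proof for completeness.

**LEMMA 7.1.** $|u+v-w|\le\min(u,v)$.

*Proof.* Fix $p,q\ge0$. Let $\nu$ be the law of $R$, and let $E=\{p\le R-R'\le p+q\}$. Put $a=\mathrm P(E\mid R)$ and $b=\mathrm P(E\mid R')$. Both are positive almost surely on $E$.

On $E$, the number $b$ is the $\nu$-measure of an interval of length $q$ containing $R$, so $b\le\nu[R-q,R+q]$. Conditioning on $R$ gives

$$\mathsf E(\mathbf 1_E\,b/a)\le\mathsf E\,\nu[R-q,R+q]=G(q).$$

Similarly $\mathsf E(\mathbf 1_E\,a/b)\le G(q)$. Since $a/b+b/a\ge2$, we obtain $\mathrm P(E)\le G(q)$.

Thus $w-u=2\mathrm P(E)\le2v$, and likewise $w-v\le2u$. Together with $w\ge\max(u,v)$, this proves the lemma. $\square$

**LEMMA 7.2.** *For $r>0$ and $H=H(r)$,*

$$\mathrm P\{\min(p,q)>r\}\le1-3H+2H^{3/2},\qquad \mathrm P(p+q>r)\le1+3H-4H^{3/2}.$$

*Proof.* Let $\mu$ be the law of $Z$. Define $\ell(x)=\mu[x-r,x]$ and

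$$e(x)=\mathrm P\{|Z-Z'|\le r,\ \max(Z,Z')\le x\}=2\int_{-\infty}^x\ell\,d\mu.$$

The function $e$ increases continuously from $0$ to $H$. Two points of $[x-r,x]$ are within distance $r$, so $\ell(x)^2\le e(x)$. Splitting pairs according to how many of their points exceed $x-r$ gives

$$e(x)\le e(x-r)+2\ell(x-r)\ell(x)+\ell(x)^2\le\{\sqrt{e(x-r)}+\ell(x)\}^2.$$

Hence $0\le\sqrt{e(x)}-\ell(x)\le\sqrt{e(x-r)}$. Squaring yields

$$\ell(x)^2+e(x)-e(x-r)\le2\ell(x)\sqrt{e(x)}. \tag{7}$$

Conditioning on the largest of the three points, we find

$$\mathrm P(p+q\le r)=3\int\ell^2d\mu,\qquad \mathrm P(p\le r,\,q\le r)=3\int\{e(x)-e(x-r)\}\,\mu(dx).$$

By (7), the sum of these two probabilities is at most $3\int\sqrt e\,de=2H^{3/2}$.

Counting close pairs in the triple gives $3H=\mathrm P(p\le r)+\mathrm P(q\le r)+\mathrm P(p+q\le r)$. By inclusion and exclusion,

$$\mathrm P\{\min(p,q)>r\}=1-3H+\mathrm P(p+q\le r)+\mathrm P(p\le r,\,q\le r).$$

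This proves the first bound.

For the second, put $z=\sqrt H$ and let $F_Z$ be the distribution function of $Z$. Since $\ell\le F_Z$,

$$z^2-z^3+\int\ell^2d\mu=\int(z-\ell)^2d\mu\ge\int(z-F_Z)_+^2\,d\mu=z^3/3.$$

Therefore $\mathrm P(p+q\le r)\ge4z^3-3z^2$. $\square$

**Proof of Lemma 3.1** By Lemma 7.1 and (6),

$$\mathsf E(u+v-w)^2\le\mathsf E\min(u,v)^2=\mathrm P\{\min(p,q)>L\}.$$

Write $H=H(L)$. Then (5) and Lemma 7.2 give

$$2\eta(B)\ge\mathsf E\{3(1-H)-(1-3H+2H^{3/2})\}=2\,\mathsf E(1-H^{3/2}).$$

Integration by parts gives the second form. $\square$

**Proof of Theorem 3.1** Take $B=\{1\}$, and put $a=\sqrt H$, $b=\sqrt G$ and $m=ab$. These functions increase continuously from $0$ to $1$. Lemma 3.1, applied to both components, gives

$$\eta_1+\eta_2\ge3\int(a^2b^4\,da+a^4b^2\,db).$$

By the product rule,

$$a^2b^4\,da+a^4b^2\,db=4(a+b)m^2\,dm-d\{(a+b)m^3\}.$$

Since $a+b\ge2\sqrt m$,

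$$\eta_1+\eta_2\ge24\int_0^1m^{5/2}dm-6=\frac67.$$

Sharpness is the case $n=2$ of Theorem 3.2, part 3. $\square$

**LEMMA 7.3.** *Let $X_1,X_2$ be independent and symmetric, and let $f$ be bounded and nondecreasing. Let $\varphi$ be bounded, odd, and concave on $[0,\infty)$. Then*

$$\mathsf E\big[f(X_1+X_2)\{\varphi(X_1)+\varphi(X_2)-\varphi(X_1+X_2)\}\big]\ge0.$$

*Proof.* Condition on the two absolute values, and call them $a\ge b$. Put $f_o(x)=f(x)-f(-x)$ and

$$\Delta_\pm=\varphi(a)\pm\varphi(b)-\varphi(a\pm b).$$

The conditional expectation is $\{f_o(a+b)\Delta_++f_o(a-b)\Delta_-\}/4$. Concavity and $\varphi(0)=0$ give $\Delta_+\ge0$ and $\Delta_++\Delta_-\ge0$. Also $f_o(a+b)\ge f_o(a-b)\ge0$. The expression is therefore at least $f_o(a-b)(\Delta_++\Delta_-)/4\ge0$. $\square$

**Proof of Theorem 3.2** *Part 1.* We split the summands at random, a device familiar from the study of noise stability (Peres, 2004). Let $B$ be a uniformly random subset, and put $\Lambda=\sum_s\eta_s$. By Theorem 3.1 and (2),

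$$\frac67\le\mathsf E_B\{\eta(B)+\eta(B^c)\}=\sum_A2^{1-|A|}\omega_A\le\Lambda+\frac{1-\Lambda}2.$$

Hence $\Lambda\ge5/7$.

*Part 2.* Put $d_s=Z_s-Z_s'$, $D_k=d_1+\dots+d_k$ and $D=D_n$. Define

$$\Psi(x)=\mathsf E\operatorname{sign}(x+D),\qquad \psi_s(x)=\mathsf E\operatorname{sign}(x+D-d_s).$$

Since $D$ and $D-d_s$ are symmetric and unimodal, these functions are odd and concave on $[0,\infty)$. Let $b_s=\mathsf E\{\operatorname{sign}(D)\Psi(d_s)\}$.

For $2\le k\le n$, apply Lemma 7.3 to $D_{k-1}$ and $d_k$, with $\varphi=\Psi$ and $f(x)=\mathsf E\operatorname{sign}(x+D-D_k)$. This gives

$$\mathsf E\big[\operatorname{sign}(D)\{\Psi(D_{k-1})+\Psi(d_k)-\Psi(D_k)\}\big]\ge0.$$

The variable $\Psi(D)$ is uniform on $[-1,1]$, so summing over $k$ yields

$$\sum_sb_s\ge\mathsf E|\Psi(D)|=\tfrac12. \tag{8}$$

Now fix $s$, and let $Z^1,\dots,Z^4$ be copies of $Z_s$. Put $X_1=Z^1-Z^4$ and $X_2=Z^3-Z^2$. Since $\Psi(x)=\mathsf E\psi_s(x+Z^3-Z^4)$,

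$$b_s=\mathsf E\,\psi_s(Z^1-Z^2)\,\psi_s(X_1+X_2).$$

Condition on the unordered pairs $\{Z^1,Z^4\}$ and $\{Z^2,Z^3\}$. Then $X_1,X_2$ are independent and symmetric. The number $c=(Z^1+Z^4-Z^2-Z^3)/2$ is fixed, and

$$Z^1-Z^2=c+(X_1+X_2)/2.$$

Apply Lemma 7.3 with $f(x)=\psi_s(c+x/2)$ and $\varphi=\psi_s$, and then use (3). We obtain

$$b_s\le\mathsf E\big[\psi_s(Z^1-Z^2)\{\psi_s(Z^1-Z^4)+\psi_s(Z^3-Z^2)\}\big]=\tfrac23\eta_s.$$

With (8), this gives $\sum_s\eta_s\ge3/4$.

*Part 3.* Let $\Phi$ be the standard normal distribution function and $U_s=\Phi(x_s)$. The variable $\lambda^{-1}\log y$ is within $\lambda^{-1}\log n$ of $\max_sx_s$. Hence $F(y)\to(\max_sU_s)^n$ uniformly. Direct integration gives

$$\mathsf E\{(\max_sU_s)^n\mid U_1\}=\frac{nU_1^{2n-1}+n-1}{2n-1}.$$

This variable has variance $1/\{4(4n-1)\}$, and its covariance with $U_1$ is $1/\{4(2n+1)\}$. Multiplying by $12$, we obtain

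$$\eta_s\to\frac3{4n-1},\qquad \rho(x_s,y)\to\frac3{2n+1}.\qquad\square$$

**Proof of Theorem 3.3** The upper bound follows from (2). For the lower bound, Theorem 3.2 lets us assume that $B$ is nonempty and proper.

Regard $h=\psi(Z_B-Z_B')$ as a function of the $2|B|$ independent variables $Z_s,Z_s'$. It has mean zero and second moment $\kappa$. We have $\mathsf E(h\mid Z_s)=\mathsf E(V\mid Z_s)$, and $h$ is antisymmetric in the two copies. Its first-order Hoeffding components therefore have total squared norm $W=\frac23\sum_{s\in B}\eta_s$.

For $I\subseteq B$, put

$$Y_I=\sum_{s\in I}Z_s-\sum_{s\in B\setminus I}Z_s',\qquad \tilde Y_I=\sum_{s\in I}Z_s'-\sum_{s\in B\setminus I}Z_s.$$

These are independent and identically distributed, and $Y_I-\tilde Y_I=Z_B-Z_B'$. Lemma 3.1 therefore applies to $Y_I+R$ with the same $H$ and $G$. Let $h_I$ be the conditional expectation of $h$ given the variables appearing in $Y_I$. With $H=H(L)$, the lemma says that

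$$\mathsf Eh_I^2\ge\tfrac13\mathsf E(1-H^{3/2}).$$

For uniformly random $I$, a Hoeffding component of $h$ of order $k$ appears in $h_I$ with probability at most $2^{-k}$. Hence

$$\tfrac13\mathsf E(1-H^{3/2})\le\tfrac12W+\tfrac14(\kappa-W).$$

Substitute (6), and then use Lemma 7.2 and (4):

$$\sum_{s\in B}\eta_s\ge\tfrac12\mathsf E(1+3H-4H^{3/2})\ge\tfrac12\mathrm P(p+q>L)=\tfrac12\mathsf Ew^2\ge\tfrac12\eta(B).\qquad\square$$

**Proof of Theorem 3.4** The lower bound follows from (2). For the upper bound we may take $B$ nonempty and proper. Put $d=|Z-Z'|$ and

$$k=|F(Z+R)-F(Z'+R)|.$$

Then $\iota(B)=3\,\mathsf E\operatorname{Var}(V\mid R)=6\,\mathsf Ek^2$. By monotonicity of $F$,

$$\bar k:=\mathsf E(k\mid Z,Z')=\tfrac12|\phi(Z)-\phi(Z')|,\qquad\text{so}\qquad\mathsf E\bar k^2=\eta(B)/6.$$

Any interval $I$ of length $r$ satisfies $\mathrm P(R\in I)^2\le G(r)$. Conditioning on $Z$ shows that $\mathrm P(y\in I)\le\sqrt{G(r)}$ as well. Thus $k\le\sqrt{G(d)}$. Two applications of the Cauchy–Schwarz inequality give

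$$\iota(B)\le6\,\mathsf E\{\bar k\sqrt{G(d)}\}\le\sqrt{6\eta(B)}\;\kappa^{1/4}.$$

Lemma 7.1 implies $\mathsf E(u+v-w)^2\le\kappa$. Hence $\kappa\le\eta(B)$ by (5), and the bound follows.

For sharpness, let $Z$ be uniform on $[0,1]$. Let $R=0$ with probability $\theta$, and let $R$ be uniform on $[1,N]$ otherwise. On $\{R=0\}$ we have $F(y)=\theta Z$. Elsewhere, changing $Z$ moves $F(y)$ by at most $1/(N-1)$. As $N\to\infty$, therefore, $\eta(B)\to\theta^4$ and $\iota(B)\to\theta^3$. Now let $\theta\to0$. $\square$

**Proof of Theorem 4.1** Take $B=\{s\}$ and $Z^i=g_s(\xi_s^i)$. Then

$$\rho(\xi_s,y)=3\,\mathsf E\{\operatorname{sign}(\xi_s^1-\xi_s^2)\psi(Z^1-Z^3)\}.$$

Over the six orderings of a triple, the integrand sums to $(u+w)-(u+v)+(v+w)=2w$. By (4),

$$\rho(\xi_s,y)=\mathsf Ew\ge\mathsf Ew^2\ge\eta_s.$$

The upper bound is the Cauchy–Schwarz inequality.

In the Gaussian case, standardize $x_j$ and $\xi=\xi_s$, and assume $r_j\ge0$ by a change of sign. Given $\xi$, the variables $x_j$ and $y$ are independent. Put $f(\xi)=\mathsf E(V\mid\xi)$ and $\theta=r_j/\sqrt{2-r_j^2}\in[r_j/\sqrt2,1]$. Since $\mathsf E\{\Phi(x_j)\mid\xi\}=\Phi(\theta\xi)$,

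$$\rho(x_j,y)=3\,\mathsf E\big[\{2\Phi(\theta\xi)-1\}\{f(\xi)-f(-\xi)\}\mathbf 1(\xi>0)\big].$$

The function $f$ is nondecreasing, and concavity gives $2\Phi(\theta x)-1\ge\theta\{2\Phi(x)-1\}$ for $x\ge0$. Hence $\rho(x_j,y)\ge\theta\rho(\xi,y)$. $\square$

**Proof of Theorem 4.2** Below, $C$ denotes varying absolute constants. Write $x_J=y$, and let $z_j=F_j(x_j)$, where $F_j$ is the distribution function of $x_j$. Almost surely, replacing $x_{tj}$ by $z_{tj}$ does not change $\hat\gamma_j$. Put

$$A_j(z)=\mathsf E\{V\mathbf 1(z_j\le z)\},\qquad m=\min(z,1-z),\qquad\gamma_j=\sup_{0<z<1}|A_j(z)|/\sqrt m.$$

Let $\hat A_j$ and $\hat m$ be the sample versions in Step 2. Since $\mathsf EV=0$ and $\sum_t\hat V_t=0$, both $A_j$ and $\hat A_j$ can be computed from either side of the cut. In particular, $|A_j|\le m$ and $|\hat A_j|\le\hat m$.

We first show that, with probability at least $1-\alpha$,

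$$\max_j|\hat\gamma_j-\gamma_j|\le C_0\delta. \tag{9}$$

Both quantities lie in $[0,1]$, so we may assume $\delta\le1$.

Theorem 2.3 of Janson (2004) states the following. Suppose that centered variables are bounded above by $1$, that their variances sum to $\sigma^2$, and that their fractional cover number is at most $\mathcal X^*$. Then their sum exceeds $x$ with probability at most $\exp[-8x^2/\{25\mathcal X^*(\sigma^2+x/3)\}]$.

Apply this to both tails, with $Q\in\{1,(1+V)/2\}$, and take a union bound over $j\le J$ and $z\in\{0,1/T,\dots,1\}$. With probability at least $1-\alpha$,

$$\Big|T^{-1}\sum_tQ_t\mathbf 1(z_{tj}\le z)-\mathsf E\,Q\mathbf 1(z_j\le z)\Big|\le C(\delta\sqrt z+\delta^2),$$

and the same holds for $\mathbf 1(z_j>z)$ with $1-z$ on the right. Monotonicity in $z$ and $\delta^2\ge1/T$ extend these bounds to all $z$.

The case $j=J$, $Q=1$ gives $\max_t|\hat V_t-V_t|\le C\delta$. The side of the cut with probability $m$ has empirical mass at most $C(m+\delta^2)$. Working on that side, we obtain

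$$|\hat m-m|+|\hat A_j-A_j|\le C(\delta\sqrt m+\delta^2).$$

Choose an absolute constant $K$ so large that $m>K\delta^2$ implies $\hat m/m\in[1/2,2]$. For such $m$,

$$\Big|\frac{\hat A_j}{\sqrt{\hat m}}-\frac{A_j}{\sqrt m}\Big|\le\frac{|\hat A_j-A_j|+C|\hat m-m|}{\sqrt m}\le C\delta.$$

If $m\le K\delta^2$, both ratios are at most $C\delta$ in absolute value. This proves (9). Part 1 follows, because independence gives $\gamma_j=0$.

The next step is a population version of the stump inequality in Klusowski and Tian (2020, Lemma 1). For $s\le S$, the function $f(z)=\mathsf E(V\mid z_s=z)$ is monotone, say nondecreasing. If $f(z)\le0$, then $z|f(z)|\le|A_s(z)|\le\gamma_s\sqrt z$. If $f(z)\ge0$, then similarly $(1-z)f(z)\le\gamma_s\sqrt{1-z}$. Since $|f|\le1$,

$$\eta_s=3\int_0^1f^2\le6\int_0^1\min(1,\gamma_s^2/z)\,dz\le\frac6T+6\gamma_s^2\log T.$$

By (9), a discarded variable has $\gamma_s\le2C_0\delta$. This proves part 2.

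For part 3, Theorem 3.3 gives $\eta(B)\le2C_1S\delta^2\log T$. Theorem 3.4 completes the proof. $\square$

**Proof of Theorem 5.1** Lognormal laws are unimodal. By symmetry and Theorem 3.2, each $\eta_s\ge3/\{4(S+1)\}$. The first claim now follows from Theorem 4.2.

For the second, we use the representation of Hoeffding (1948). The sample Spearman correlation is

$$\hat\rho_j=\frac{(T-2)U_j+3\hat\tau_j}{T+1},$$

where $|\hat\tau_j|\le1$ and $U_j$ is a U-statistic of degree three with a bounded kernel and mean $\rho(x_j,y)$. Hence, for relevant variables,

$$\mathsf E(T\hat\rho_j^2)\le C(1+T/S^2)\le2C.$$

For any $M$, the expected fraction of them with $\sqrt T|\hat\rho_j|>M$ is thus at most $2C/M^2$.

For irrelevant variables, the $\sqrt T\hat\rho_j$ are independent, identically distributed and asymptotically standard normal. Their number tends to infinity, so their largest absolute value exceeds $M$ with probability tending to one. Letting $M\to\infty$ proves the claim. $\square$
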